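# The Speed Limit of Factorial Power Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

An average with factorial power weights of order $r$ forgets its first term at the rate $n^{-(r+1)}$, and this has been proposed as the limit on how fast the corresponding momentum method can converge. We ask what the true limit is for Nesterov's method when the step sizes may be chosen freely. For smooth convex minimization, the best any-time exponent is exactly $\min\{2,\,2(r+2)/3\}$. The upper bound is known and uses a constant step. Our contribution is the lower bound, which loses no logarithmic factor and holds for every sequence of non-negative step sizes, however large or irregular. In particular, equal-weight momentum has speed limit $n^{-4/3}$, and no such sequence gives an $O(1/n^2)$ rate with momentum of order below one.

## 1 Introduction

Consider the problem
$$x_*\in\arg\min_{x\in\mathbb R^d} f(x),\tag{1}$$
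where $f$ is convex and $L$-smooth. Starting from $z_0=x_0$, the iterate averaging form of Nesterov's method is
$$
\begin{aligned}
y_k&=(1-c_{k+1})x_k+c_{k+1}z_k,\\
z_{k+1}&=z_k-\rho_k\nabla f(y_k),\\
x_{k+1}&=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.
\end{aligned}\tag{2}
$$
Defazio and Gower (2021) choose the momentum constants $c_k$ so that $x_n$ is an average of the $z_i$ with factorial power weights of order $r$. They relate the order to the speed at which this average forgets its first term. From this they argue that equal weights ($r=0$) cannot converge faster than $1/n$, and that acceleration calls for $r=1$.

Their argument never mentions the step sizes, which suggests a question. *Does each order $r$ have a speed limit that no choice of step sizes can break, and what is it?*

The forgetting rate is not the answer, because later points $z_i$ can overshoot and cancel the first one. Indeed, known results for under-damped momentum give $O(n^{-4/3})$ for $r=0$ (Apidopoulos et al., 2020). Nor is it clear that there is any limit other than the oracle bound $n^{-2}$. Without momentum, irregular long steps improve the exponent of gradient descent (Altschuler and Parrilo, 2025), even for any-time guarantees (Zhang et al., 2025). We show that with factorial power momentum they do not.

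**Contributions**

1. For $-1<r<1$, we prove that no sequence of non-negative step sizes gives the rate $o(n^{-2(r+2)/3})$. See Theorem 3 and Table 1.
2. We show that every sequence attaining $O(n^{-2(r+2)/3})$ has worst-case error of exactly this order at all large $n$. This includes the standard constant step.
3. We show that every such sequence can produce unbounded iterates on a smooth convex function on a Hilbert space.

| Order | Forgetting rate | Oracle lower bound | Best rate over all step sizes | Matching lower bound |
|---|---|---|---|---|
| $-1<r<1$ | $n^{-(r+1)}$ | $n^{-2}$ | $n^{-2(r+2)/3}$ | Theorem 3 |
| $r=0$ | $n^{-1}$ | $n^{-2}$ | $n^{-4/3}$ | Theorem 3 |
| $r=1/2$ | $n^{-3/2}$ | $n^{-2}$ | $n^{-5/3}$ | Theorem 3 |
| $r\ge1$ | $n^{-(r+1)}$ | $n^{-2}$ | $n^{-2}$ | Nemirovski and Yudin (1983) |

*Table 1: Any-time rates of method (2) on smooth convex functions.*

## 2 Factorial Power Momentum

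Write $k^{\overline r}=\Gamma(k+r)/\Gamma(k)$. For $r>-1$, momentum of order $r$ uses
$$c_{k+1}=\frac{r+1}{k+r+1},\qquad\text{so that}\qquad x_n=\frac{r+1}{n^{\overline{r+1}}}\sum_{i=1}^n i^{\overline r}z_i .$$
The weight of $z_1$ in $x_n$ is $\Gamma(r+2)/n^{\overline{r+1}}$. If we use this weight as a clock, the method becomes the motion of a particle without friction.

**Proposition 1.** *For $k\ge1$ define*
$$t_k=-\frac{\Gamma(r+2)}{k^{\overline{r+1}}},\qquad \Delta_k=t_{k+1}-t_k,\qquad v_k=\frac{z_k-x_k}{|t_k|},\qquad b_k=\frac{\rho_k}{|t_k|}.$$
*Then $t_1=-1$, $v_1=0$, and*
$$y_k=x_k+\Delta_kv_k,\qquad v_{k+1}=v_k-b_k\nabla f(y_k),\qquad x_{k+1}=x_k+\Delta_kv_{k+1}.\tag{3}$$

*Proof.* We have $|t_{k+1}|=(1-c_{k+1})|t_k|$, so $\Delta_k=c_{k+1}|t_k|$. This gives the first identity. Since $z_{k+1}-x_{k+1}=(1-c_{k+1})(z_{k+1}-x_k)$, we also have $v_{k+1}=(z_{k+1}-x_k)/|t_k|$. This gives the other two. Finally, $c_1=1$ gives $x_1=z_1$. ∎

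### 2.1 Notation and Assumptions

The step sizes $\rho_k\ge0$ form one infinite sequence. It may depend on $L$ and $r$, but not on $f$ or on the stopping time. We put $h_k=c_{k+1}\rho_k$, so that
$$x_{k+1}=y_k-h_k\nabla f(y_k),$$
and $h_k=b_k\Delta_k$ for $k\geq1$.

The worst-case error $\mathcal E_n$ is the supremum of $f(x_n)-f(x_*)$ over all dimensions, all convex $L$-smooth $f$, and all starting points with $\|x_0-x_*\|\le1$. Throughout,
$$p=\frac{2(r+2)}{3}.$$
The remaining proofs are in the appendices.

## 3 From Forgetting to a Speed Limit

If $z_{k+1}$ is projected onto a constraint set, the forgetting rate is a valid lower bound. Take $f(x)=mx$ on $[0,1]$, with $x_0=1$, $m>0$ and $m\rho_0\le1/2$. Then $z_1\ge1/2$ and every $z_i\ge0$, so $f(x_n)\ge m|t_n|/2$. Without the projection, the method is faster.

**Theorem 2.** *Let $-1<r\le1$, $\theta=(r+2)/3$ and $h_k=1/L$. Then*
$$f(x_n)-f(x_*)\le\frac{L\|x_0-x_*\|^2}{2}\cdot\frac{(1+\theta)^{\overline{2\theta}}}{(n+\theta)^{\overline{2\theta}}}.$$

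The $O(n^{-p})$ rate is due to Apidopoulos et al. (2020), and Attouch et al. (2019) obtained it for the limiting differential equation. Their damping parameter is our $r+2$. We include a short proof along their lines, because we need a bound that is uniform in $f$ and factorial powers give an explicit one.

Our main result is the converse.

**Theorem 3.** *Let $-1<r<1$, and let $(\rho_k)$ be any non-negative sequence. If $\mathcal E_n=O(n^{-p})$, then $\mathcal E_n=\Omega(n^{-p})$. In particular, every such sequence satisfies*
$$\limsup_{n\to\infty}\;n^{2(r+2)/3}\,\mathcal E_n>0,$$
*and the choice $h_k=1/L$ gives $\mathcal E_n=\Theta(n^{-2(r+2)/3})$.*

The closest earlier lower bound is that of Apidopoulos et al. (2018). They show that the exponent $p$ is sharp for the continuous-time differential inclusion, using the non-smooth function $|x|$. That example does not cover the algorithm on smooth functions, or varying steps.

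More recent work uses spiral trajectories to find exact linear rates for momentum methods with constant parameters on strongly convex functions (Pokutta and Stellato, 2026; Hernanz, 2026; Pasechnyuk-Vilensky and Takáč, 2026). Those constructions use the time invariance of the method, whereas our step sizes have no structure. Vernimmen and Glineur (2026) prove any-time limits for the gradient norm, which is a different criterion.

## 4 From Step Sizes to Areas

This section outlines the proof of Theorem 3. We view the step sizes as a measure $b=\sum_{k\geq1}b_k\delta_{t_k}$ on $[-1,0)$. When $b([s,t))>0$, let $\bar t$ be the center of mass of $b$ on $[s,t)$. Define the *skew* and the *area* of an interval by
$$\kappa(s,t)=\frac{\bar t-s}{t-\bar t},\qquad \mathcal A(s,t)=\sum_kb_k\,(t_k-s)_+(t-t_k)_+ .$$
Away from the grid points $t_k$,
$$\partial_t\mathcal A=b([s,t))\,(\bar t-s),\qquad\partial_s\mathcal A=-b([s,t))\,(t-\bar t).\tag{4}$$

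Suppose the particle (3) runs head-on into a linear slope at time $s$ and leaves it at time $t$. Its speed is then multiplied by about $\kappa(s,t)$. By turning it into new coordinates before and after, we can chain such bounces within one smooth convex function. So the largest speed $V(t)$ that can be produced by time $t$ satisfies, up to small errors,
$$V(t)\ge\kappa(s,t)V(s).$$

Individual skews can be anything. However, if we slide an interval $[s,\phi(s)]$ while keeping its area fixed, then (4) gives $\phi'=1/\kappa$ exactly. This is the classical relation for chords that cut equal areas from a convex curve. Hence, up to the same errors,
$$\int_s^{\phi(s)}V(u)\,du\quad\text{does not decrease in } s,$$
whatever the step sizes are.

Where $b$ has density $\beta$, an interval of fixed area has length of order $\beta^{-1/3}$, so $V\gtrsim\beta^{1/3}$. To keep the error below $\mathcal E$, the method must be able to stop the particle, which requires $\beta\gtrsim V^2/\mathcal E$. It must also keep single moves short, which requires $V\Delta\lesssim\sqrt{\mathcal E}$. Together these give $\mathcal E\gtrsim\Delta^{2/3}$. The speed limit is therefore the $2/3$ power of the *difference* of the forgetting weights, $\Delta_n\asymp n^{-(r+2)}$.

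Our building blocks are Huber functions, as in Drori and Teboulle (2014), and new coordinates, as in Nemirovski and Yudin (1983). Testing an any-time guarantee with overshooting examples is in the spirit of Kornowski and Shamir (2024).

## 5 Further Applications

For $r\ge1$, the constant step gives $O(1/n^2)$ (Su et al., 2016), which no first-order method improves in high dimension (Nemirovski and Yudin, 1983). Theorems 2 and 3 therefore settle the whole range.

**Corollary 4.** *For every $r>-1$, the largest $\alpha$ for which some non-negative step sizes give $\mathcal E_n=O(n^{-\alpha})$ is $\min\{2,2(r+2)/3\}$. In particular, $O(1/n^2)$ is attainable if and only if $r\ge1$.*

The same construction shows that low-order momentum can carry the iterates far away.

**Corollary 5.** *Let $-1<r<1$ and suppose $\mathcal E_n=O(n^{-p})$, as holds for $h_k=1/L$. The worst-case value of $\|x_n-x_*\|$, over $\|x_0-x_*\|\le1$, is $\Omega(n^{(1-r)/3})$. Moreover, there is a convex $L$-smooth function on $\ell^2$, with a minimizer, on which the iterates from some starting point are unbounded.*

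## 6 Conclusion

Each order of factorial power momentum has a speed limit, and the constant step already attains it. The order $r=1$ is needed for full acceleration, although lower orders are faster than their forgetting rate suggests. Our lower bound does not cover negative steps, steps that adapt to $f$ or to a known horizon,or a fixed dimension.

## A Proof of Theorem 2

Normalize $L=1$ and $x_*=0$. Put $F_k=f(x_k)-f(0)$, $d_k=y_k-x_k$ and $s_k=x_{k+1}-x_k$. By (3), $d_1=0$ and $d_{k+1}=\beta_ks_k$, where $\beta_k=k/(k+3\theta)$. Define
$$A_k=(k+\theta)^{\overline{2\theta}},\qquad B_k=A_{k+1}-A_k=\frac{2\theta A_k}{k+\theta},\qquad N_k=B_k-\beta_kB_{k+1}=\frac{(\theta+1)B_k}{k+\theta+1},$$
$$E_k=A_kF_k+\tfrac12A_{k+1}\|d_k\|^2+B_k\langle x_k,d_k\rangle+\tfrac12N_k\|x_k\|^2.$$
Since $\theta\le1$,
$$\frac{N_{k+1}}{N_k}=\frac{k+3\theta}{k+\theta+2}\le1,\qquad \frac{A_{k+1}N_k}{B_k^2}=\frac{(k+3\theta)(\theta+1)}{2\theta(k+\theta+1)}\ge1 .$$
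The second inequality shows that $E_k\ge A_kF_k$.

For every $u$, a gradient step satisfies
$$f(x_{k+1})\le f(u)+\tfrac12\|y_k-u\|^2-\tfrac12\|x_{k+1}-u\|^2.$$
Take $u=x_k$ with weight $A_k$, and $u=0$ with weight $B_k$. This gives
$$A_{k+1}F_{k+1}\le A_kF_k+\tfrac12A_{k+1}\big(\|d_k\|^2-\|s_k\|^2\big)+B_k\langle x_k,d_k-s_k\rangle .$$
Substitute this into $E_{k+1}$ and use $N_{k+1}\le N_k$. The terms in $\langle x_k,s_k\rangle$ cancel, leaving
$$E_{k+1}-E_k\le\tfrac12\big[\beta_k^2A_{k+1}+\beta_k(1+\beta_k)B_{k+1}-A_k\big]\|s_k\|^2 .$$
The bracket, multiplied by $(k+3\theta)^2/A_{k+1}$, equals
$$k^2+2\theta k\,\frac{2k+3\theta}{k+\theta+1}-(k+\theta)(k+3\theta).$$
This is negative, because the fraction is at most $2$. So $E_n\le E_1$.

Finally, $N_1\le A_1$ and $F_1\le\frac12(\|x_0\|^2-\|x_1\|^2)$ give $E_1\le\frac12A_1\|x_0\|^2$. ∎

## B Constructing Hard Functions

In Appendices B and C we assume $-1<r<1$ and $\mathcal E_n=O(n^{-p})$. Rescaling $f$ and the step sizes, we may take $L=3$. Put
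$$q=\frac{r+2}{3(r+1)}>\frac12,\qquad\varepsilon(t)=K|t|^q,\qquad\eta(t)=\varepsilon(t)^{1/6},$$
where $K$ is chosen so that $\mathcal E_k\le\frac12\varepsilon(t_k)^2$ for all $k\ge1$. The sequence $\Delta_k$ is decreasing, and
$$|t_k|\asymp k^{-(r+1)},\qquad\varepsilon(t_k)^2\asymp k^{-p},\qquad\Delta_k\asymp|t_k|/k\asymp\varepsilon(t_k)^3 .\tag{5}$$

Constants denoted by $C$, or implied by $\lesssim$ and $O(\cdot)$, depend only on $r$, $K$ and the step size sequence. A time is *late* if it is negative and close enough to $0$, in terms of the same data.

### B.1 Walls and Flights

For $m\in[0,\infty]$, let $H_m(u)=\int_0^u\min(m,\tau_+)\,d\tau$. A *wall* is a function $H_m(\langle a,x\rangle-d)$ with unit normal $a$ and $d\ge0$.

A *test function* is the sum of a finite list of walls whose normals satisfy $a_i\perp a_j$ whenever $|i-j|\ge3$. It is convex and has minimum value $f(0)=0$. It is $3$-smooth, because it splits into three sums over orthonormal normals. We always start the method at a unit vector $x_0$.

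A unit vector is *admissible* if it is orthogonal to all normals except possibly the last two. A *new direction* is the unit vector of an added coordinate, in which $x_0$ is zero. If $e$ is admissible and $e'$ is new, we may append a wall whose normal lies in their span. Appending a wall that vanishes at $y_0,\dots,y_{k-1}$ does not change $x_k$, $v_k$ or $y_k$.

**Lemma 6.** *Let $f$ be a test function, $e$ admissible and $d\ge0$. Suppose $\langle e,y_j\rangle\le d$ for all $j<k$. Then*

(a) $\langle e,x_k\rangle\le d+\sqrt{2\mathcal E_k}$;

(b) $(1+h_k)(\langle e,y_k\rangle-d)\le26\sqrt{2\mathcal E_{k+1}}$.

*Proof.* For (a), append the wall $H_\infty(\langle e,x\rangle-d)$ and evaluate at $x_k$.

For (b), we may assume $\delta=\langle e,y_k\rangle-d>0$. Let $e'$ be new, and let $\tilde f$ be $f$ with the wall $H_\infty\big((\langle e-e',x\rangle-d)/\sqrt2\big)$ appended. At $y_k$ this wall has value $\delta^2/4$ and gradient $\frac\delta2(e-e')$.

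In the run on $\tilde f$, we have $\langle e',y_j\rangle=0$ for $j\le k$, and $\langle e',x_{k+1}\rangle=h_k\delta/2$. By (a), $h_k\delta\le2\sqrt{2\mathcal E_{k+1}}$. This proves (b) if $h_k\ge1/12$. Otherwise, convexity and $\|\nabla\tilde f\|^2\le6\tilde f$ give
$$\mathcal E_{k+1}\ge\tilde f(x_{k+1})\ge(1-6h_k)\tilde f(y_k)\ge\delta^2/8,$$
which also proves (b). ∎

A run on a test function is *in flight* at step $k$, with admissible *direction* $e$, *speed* $U=\langle e,v_k\rangle>0$, *drift* $w=v_k-Ue$ and *range* $D\in[0,\infty]$, if:

- **(F1)** $\langle e,y\rangle\le\langle e,x_k\rangle$ for all $y\in\{0,y_0,\dots,y_{k-1}\}$;
- **(F2)** $f$ vanishes on $x_k+[0,D]\,e+\mathbb R_+w$.

If $U\Delta_k\le D$, the flight continues at step $k+1$ with the same velocity and range $D-U\Delta_k$. By Lemma 6(b), every flight satisfies
$$(1+h_k)\,U\Delta_k\lesssim\sqrt{\mathcal E_{k+1}}\le\varepsilon(t_k).\tag{6}$$

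The next lemma says that a fast flight forces the later step sizes to be large on average.

**Lemma 7.** *Consider a flight at step $k$ with speed $U$ and range $D$, and put $\varepsilon=\varepsilon(t_k)$. Let $t_k\le s<t<0$ satisfy $U(t-t_k)\le D$ and $U(t-s)\ge C\varepsilon$, with $C$ large enough. Then*
$$b([s,t])\gtrsim\frac{U^2(t-s)}{\varepsilon^2},\qquad\mathcal A(s,t)\gtrsim\frac{U^2(t-s)^3}{\varepsilon^2}.$$

*Proof.* Let $t_i$ and $t_l$ be the first and last grid points in $[s,t]$. By (6), $T=t_l-t_i\ge(t-s)/2$. Continue the flight to step $i$ and append the wall $H_m(\langle e,x-x_i\rangle)$, where $m=4\varepsilon^2/(UT)\le UT/2$.

Suppose that $m\,b([s,t])\le U/2$. Then up to step $l$, the $e$-component of the velocity stays in $[U/2,U]$, and the old walls stay inactive by (F2). Hence
$$f(x_l)\ge H_m(UT/2)\ge mUT/4=\varepsilon^2>\mathcal E_l,$$
a contradiction. This proves the first bound. Applying it to the middle third of $[s,t]$ gives the second. ∎

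### B.2 One Collision

Run (3) on the scalar function $H_m$ from step $i$, with position $0$ and velocity $1$. Let $\xi(\cdot)$ be the piecewise linear path through the positions at the times $t_j$. Let $\nu_j$ be the velocities and $g_j\in[0,m]$ the gradients.

The path is concave, and the query at step $j$ is at least $\xi(t_{j+1})$. Multiplying both the initial velocity and $m$ by a positive constant multiplies the path by that constant.

**Lemma 8.** *Let $s=t_i<t=t_l$ and $T=t-s$. Suppose that $\mu=T\,b([s+T/3,\,t-T/3])\ge54$ and $\kappa(s,t)\ge1/2$. Then there is $m\in(0,9T/\mu]$ for which*
$$\xi(t)=m,\qquad-\nu_l\ge(1-27/\mu)\,\kappa(s,t).$$

*Proof.* The value $\xi(t)$ is continuous in $m$, equals $T$ at $m=0$, and never exceeds $T$. So $\xi(t)=m$ for some $m\in(0,T]$.

Put $u=s+T/3$ and $P_j=b_jg_j$. All sums below run over $i\le j<l$. By concavity, $\xi\ge m/3$ on $[u,t]$, so $g_j\ge m/3$ whenever $t_j\ge u$. Since $\xi(\tau)=\tau-s-\sum_jP_j(\tau-t_j)_+$ on $[s,t]$,
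$$T\ge\sum_{t_j\ge u}P_j(t-t_j)\ge\frac{m\mu}9 .$$
This is the bound on $m$. Also,
$$\xi(u)-\frac m3=\sum_jP_j\Big[\frac{t-t_j}3-(u-t_j)_+\Big]\ge\frac{m\mu}{27}\ge m,$$
because every bracket is non-negative. By concavity, $\xi\ge m$ on $[u,t]$. So in fact $g_j=m$ whenever $t_j\ge u$.

The assumption on the skew means that $\bar t\ge u$. Therefore
$$\sum_jP_j(t_j-\bar t)=\sum_jb_j(g_j-m)(t_j-\bar t)\ge0,$$
so the center of mass $\tilde t$ of the $P_j$ is at least $\bar t$. From $\nu_l=1-\sum_jP_j$ we get $m=\xi(t)=\tilde t-s+\nu_l(t-\tilde t)$. Hence
$$-\nu_l\ge\frac{\bar t-s-m}{t-\bar t}.$$
To finish, note that $m\le9T/\mu\le27(\bar t-s)/\mu$. ∎

### B.3 Turning into a New Coordinate

**Lemma 9.** *Let $t_k$ be late and $\eta=\eta(t_k)$. Consider a flight at step $k$ with speed $U$, range at least $2\eta^3$, and $U|t_k|\ge4\eta^3$. By appending one wall, we can obtain a flight of infinite range at a step $k'$ such that:*

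1. *$t_{k'}\le t_k+2\eta^3/U$, and the speed is at least $(1-C\eta)U$;*
2. *the direction $e'$ is orthogonal to all normals but the last;*
3. *$0\le\langle e',y\rangle\le\langle e',x_{k'}\rangle\le3\eta^3$ for all $y\in\{0,y_0,\dots,y_{k'-1}\}$.*

*Proof.* Put $T=\eta^5/U\le1$ and $J=[t_k,\,t_k+2\eta^3/U]\subset[t_k,t_k/2]$. The flight continues throughout $J$. So for $t_j\in J$, (6) gives
$$\Delta_j\lesssim\eta T,\qquad b_j\lesssim\eta T/\Delta_j^2.$$
All these indices satisfy $j=O(k)$.

**Finding a nearly balanced interval.** Let $G(s)=\mathcal A(s,s+T)$ for $s\in[t_k,\,t_k+T/\eta^2]$. The bound on $b_j$ gives $G\le k^CT$, and Lemma 7 gives $G\gtrsim T$.

Suppose that $\kappa(s,s+T)<1-\eta$ for all these $s$. By (4), almost everywhere,
$$G'(s)\le-\eta\,b([s,s+T))\,(s+T-\bar t)\le-\eta\,G(s)/T .$$
Then $G$ shrinks by a factor of at least $e^{1/\eta}$ over this range. This is impossible for large $k$, because $1/\eta$ grows like a power of $k$. So some $s$ has $\kappa(s,s+T)\ge1-\eta$.

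Round $s$ and $s+T$ up to grid points $t_i$ and $t_l$. This keeps the same atoms and moves each end by $O(\eta T)$, so $\kappa(t_i,t_l)\ge1-C\eta$. By Lemma 7, the quantity $\mu$ of Lemma 8 satisfies $\mu\gtrsim\eta^{-2}$. Thus Lemma 8 gives a scalar path with $m\lesssim\eta^2T$ and $-\nu_l\ge1-C\eta$.

Let $k'>l$ be the first step at which this path is non-positive. Then $t_{k'}\le t_l+O(\eta T)$ lies in $J$, and $\chi:=-\nu_{k'}\ge1-C\eta$.

**Choosing the angle.** Let $e$ and $w$ be the direction and drift of the flight, and let $e'$ be new. Put
$$a=\frac{e-\sqrt\chi\,e'}{\sqrt{1+\chi}},\qquad U_a=\frac U{\sqrt{1+\chi}},$$
and append $H_{U_am}(\langle a,x-x_i\rangle)$. By (F1), this wall vanishes at the origin and at the earlier queries.

While the old walls are inactive, $\langle a,x_j-x_i\rangle=U_a\xi(t_j)$. Hence, for $i\le j\le k'$,
$$v_j=(1-\vartheta_j)\,Ue+\vartheta_j\sqrt\chi\,Ue'+w,\qquad\vartheta_j=\frac{1-\nu_j}{1+\chi}\in[0,1].$$
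By induction and (F2), the old walls do stay inactive.

We end with $v_{k'}=\sqrt\chi\,Ue'+w$. Since $\langle a,e'\rangle<0$ and $a\perp w$, condition (F2) holds for the direction $e'$ with infinite range. For $j<k'$ we have $0\le\langle e',y_j\rangle\le\langle e',x_{j+1}\rangle\le\langle e',x_{k'}\rangle$, which gives (F1).

Finally, $\xi(t_{k'-1})>0$ implies
$$\sqrt\chi\,\langle e',x_{k'-1}\rangle\le\langle e,x_{k'-1}-x_i\rangle\le2\eta^3.$$
By (6) for the new flight, the last move adds only $O(\eta^6)$ to the $e'$-coordinate. This proves the third claim. ∎

### B.4 A Head-on Bounce

For $t<0$, let $V(t)$ be the supremum of the speeds of all flights of infinite range at steps $k$ with $t_k\le t$, or $0$ if there are none. **We set $V(t)=\infty$ for $t\ge0$.**

The function $V$ is non-decreasing and constant on each $[t_k,t_{k+1})$. By (5), (6) and Lemma 7,
$$V(s)\lesssim\varepsilon(s)^{-2}\quad\text{for } s<0,\tag{7}$$
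$$\mathcal A(s,s+T)\gtrsim\frac{V(s)^2T^3}{\varepsilon(s)^2}\quad\text{if } s+T<0\text{ and }V(s)T\ge C\varepsilon(s).\tag{8}$$

**Lemma 10.** *There is a constant $C_1$ with the following property. Let $s$ be late, $\eta=\eta(s)$ and $s<t<0$. Suppose that $V(s)(t-s)\ge\eta$ and $\kappa(s,t)\ge1$. Then*
$$V(t+\eta/W)\ge W,\qquad\text{where } W=(1-C_1\eta)\,\kappa(s,t)\,V(s).$$

*Proof.* **First turn.** At the first grid point not before $s$, take a flight of infinite range with speed at least $(1-\eta)V(s)$. By (6), all grid spacings from time $s$ on are $O(\eta^5(t-s))$.

Lemma 9 applies. It gives a flight of infinite range at a step $i$, with direction $e$, drift $w$ and speed $U\ge(1-C\eta)V(s)$, where $t_i-s\lesssim\eta^2(t-s)$. Moreover,
$$-3\eta^3\le\langle e,y-x_i\rangle\le0\qquad\text{for } y\in\{0,y_0,\dots,y_{i-1}\}.\tag{9}$$

Let $t_l$ be the first grid point not before $t$. Let $\bar t\ge(s+t)/2$ be the center of mass of $b$ on $[s,t)$. Passing from $[s,t)$ to $[t_i,t_l)$ only removes mass to the left of $\bar t$. So
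$$\kappa(t_i,t_l)\ge(1-C\eta)\frac{\bar t-s}{t_l-\bar t}\ge\frac12 .$$
By Lemma 7, the interval $[t_i,t_l]$ has $\mu\gtrsim U^2(t_l-t_i)^2/\eta^{12}\gtrsim\eta^{-10}$. Take $m$ and $\xi$ from Lemma 8. Then $Um\lesssim\eta^{11}$.

**The bounce.** We tilt the wall slightly, so that the particle gains a drift which keeps it clear of the old walls on its way back. Let $e'$ be new, and put
$$a=\sqrt{1-\eta}\,e+\sqrt\eta\,e',\qquad U_a=\sqrt{1-\eta}\,U,\qquad w'=w+Ue-U_aa,\qquad\zeta(x)=\langle a,x-x_i\rangle .$$
Note that $w'\perp a$. Append the wall $H_{U_am}(\zeta(x))$, which vanishes at the points in (9). The vector $-a$ is now admissible, by the second claim of Lemma 9.

While the old walls are inactive, $\zeta(x_j)=U_a\xi(t_j)$. Moreover, both $y_j$ and $x_{j+1}$ have the form
$$x_i+\zeta a+(\tau-t_i)w'$$
with $\tau=t_{j+1}$. Relative to $x_i$, such a point has $e$-coordinate $\sqrt{1-\eta}\,\zeta+\eta U(\tau-t_i)$. Since $U(t-t_i)\ge\eta/2$, condition (F2) shows that the old walls vanish at such a point if
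$$\big(\tau\ge t_i\text{ and }\zeta\ge0\big)\quad\text{or}\quad\big(\tau\ge t\text{ and }\zeta\ge-\eta^2/2\big).\tag{10}$$
So the run follows the scalar path up to step $l$. There $0<\zeta(x_l)\le\eta^3$ and
$$U_1:=-\langle a,v_l\rangle\ge(1-C\eta)\,V(s)\,\frac{\bar t-s}{t_l-\bar t}.$$
We have $V(s)(\bar t-s)\ge\eta/2$ and $t_l-t\le\Delta_{l-1}$. Therefore, if $C_1$ is large enough,
$$U_1\Delta_{l-1}\le\eta^2\quad\Longrightarrow\quad U_1\ge W.\tag{11}$$

Suppose first that $U_1|t_l|\le20\eta^3$. Then (11) applies, and $\eta/W\ge|t_l|/(20\eta^2)\ge|t|$. The conclusion holds because $V=\infty$ on $[0,\infty)$. From now on, assume $U_1|t_l|>20\eta^3$.

**The return.** Let $k'>l$ be the first step with $U_a\xi(t_{k'})\le-3\eta^3$. By concavity it exists, and $t_{k'-1}\le t_l+4\eta^3/U_1$. In particular, $|t_{k'}|\ge|t_l|/2$.

By (9) and (10), the run follows the scalar path up to step $k'-1$, and $\zeta\ge-3\eta^3$ at the origin and at $y_0,\dots,y_{k'-2}$. Lemma 6(b), applied in the direction $-a$, gives
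$$\zeta(y_{k'-1})\ge-3\eta^3-C\eta^6.$$
So the old walls vanish at $y_{k'-1}$ too, and the run follows the scalar path for one more step. Lemma 6(a) now gives $\zeta(x_{k'})\ge-4\eta^3$.

Thus the run is in flight at step $k'$, with direction $-a$, drift $w'$ and speed at least $U_1$. By (10), its range is at least $\eta^2/2-4\eta^3\ge2\eta^3$. By (6) and $\Delta_{l-1}\asymp\Delta_{k'}$, we have $U_1\Delta_{l-1}\lesssim\eta^6$. Hence $U_1\ge W$ by (11), and $t_{k'}\le t+5\eta^3/U_1$.

**Second turn.** Apply Lemma 9 to this flight. We obtain a flight of infinite range and speed at least $(1-C\eta)U_1$, by time $t+7\eta^3/U_1$. Enlarging $C_1$ completes the proof. ∎

## C Proof of the Lower Bound

### C.1 Starting the Construction

Let $X(t)=\rho_0+\sum_jb_j(t-t_j)_+$ and $\Lambda(t)=\log(1/|t|)$.

**Lemma 11.** *For late $t$, we have $X(t)\gtrsim\varepsilon(t)^{-2}$. Moreover, there are arbitrarily late $t$ with $V(t)|t|\gtrsim\Lambda(t)^{-2}$.*

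*Proof.* Run the method on $H_m$ from $x_0=1$. The gradients lie in $[0,m]$, so $x_j\ge1-mX(t_j)$.

First take $m=1/(2+2X(t_l))$. Then $x_l\ge1/2\ge m$, so $\mathcal E_l\ge m/4$. This proves the first claim.

Next take $m=1/(1+X(t_l))$. For $j<l$ we have $y_j\ge x_{j+1}\ge m$, so all these gradients equal $m$. Hence $x_l=m$, and $W_l=-v_l$ satisfies
$$W_l\,\Delta_{l-1}=\frac{X(t_l)-X(t_{l-1})}{1+X(t_l)}.$$
Since $X(t_l)\to\infty$, the sum of these terms diverges. By (5), $W_l|t_l|\ge1/\log^2l$ for infinitely many $l$.

For these $l$, the first claim gives $m/W_l=o(|t_l|)$. So the iterate becomes non-positive before time $t_l/2$. It is then in flight, with direction $-1$, infinite range and speed at least $W_l$. ∎

In particular, $V$ is bounded below by a positive constant at late times. By (6), it follows that
$$b([-1,t])\le|t|^{-C}\qquad\text{for late } t.\tag{12}$$

We will repeatedly use the following consequence of the monotonicity of $V$. For all $u,\tau>0$,
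$$\{s:\ V(s)<u\le V(s+\tau)\}\ \text{ lies in an interval of length }\tau.\tag{13}$$

### C.2 Sliding an Interval of Fixed Area

**Lemma 12.** *Let $s_0$ be late, $0<T_0\le|s_0|/2$ and $S=\mathcal A(s_0,s_0+T_0)>0$. For each $s\in[s_0,0)$ there is a unique $\phi(s)<0$ with $\mathcal A(s,\phi(s))=S$. Put*
$$\Psi(s)=\int_s^{\phi(s)}V(u)\,du.$$
*If $\Psi\ge2\eta(s_0)$ on $[s_0,s_1]$, then*
$$\Psi(s_1)\ge\Psi(s_0)-C\int_{s_0}^{s_1}\eta(s)V(s)\,ds-\sqrt{\eta(s_0)} .$$

*Proof.* We have
$$\mathcal A(s,t)\ge\tfrac12|s|\,\big(X(t)-\rho_0-b([-1,s/2])\big).$$
By Lemma 11, the right side tends to infinity as $t\to0$, so $\phi(s)$ exists. It is unique because $\mathcal A(s,\cdot)$ is strictly increasing where it is positive. By (12), $S\le|s|^{-C}$, so the same inequality gives
$$|\phi(s)|\ge|s|^C.\tag{14}$$

By (4), $\phi$ is increasing and piecewise smooth, with $\phi'=1/\kappa$, where $\kappa=\kappa(s,\phi(s))$. So $\Psi$ is locally Lipschitz, and almost everywhere
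$$\Psi'(s)=V(\phi(s))\,\phi'(s)-V(s).$$

Divide $[s_0,s_1]$ at the points $2^{-i}s_0$, and put $\eta_i=\eta(2^{-i}s_0)$ and $\Lambda_i=\Lambda(2^{-i}s_0)$. On the $i$-th piece, (7) gives $1/C\le V(s)\le e^{C\Lambda_i}$. We distinguish three kinds of points $s$ in this piece.

**Points with $\kappa\le1$.** Here $\Psi'\ge0$, since $V$ is non-decreasing.

**Points with $\kappa>1$ and $V(s)(\phi(s)-s)<\eta(s)$.** Since $\Psi(s)\ge2\eta(s)$, we have $V(\phi(s))\ge2V(s)$. Therefore $V(s+\eta_i/V(s))\ge2V(s)$.

By (13), the points of this kind with $V(s)\in[u,2u)$ have measure at most $\eta_i/u$. Summing over dyadic $u$, the integral of $V$ over all points of this kind is $O(\eta_i\Lambda_i)$. On them we use $\Psi'\ge-V$.

**The remaining points.** Lemma 10 applies with $t=\phi(s)$. Its value $W=W(s)$ satisfies $W\phi'=(1-C_1\eta(s))V(s)$, so
$$\Psi'(s)\ge-C_1\eta(s)V(s)-\big(W-V(t)\big)_+\,\phi'(s).$$
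Either $\eta(s)/W\ge|t|/2$, or $W\le V(t/2)$. In both cases, (7) and (14) give $W\le e^{C\Lambda_i}$.

If $V(t)<u\le W$, then Lemma 10 gives $V(t+\eta_i/u)\ge u$. For each $u$, such values of $t$ have measure at most $\eta_i/u$, by (13). Changing variables to $t$ and integrating over the levels $u$ gives
$$\int\big(W-V(t)\big)_+\,\phi'(s)\,ds\le\int_{1/C}^{e^{C\Lambda_i}}\frac{\eta_i}u\,du\lesssim\eta_i\Lambda_i .$$

To finish, add the three cases over all pieces, and use
$$\sum_{i\ge0}\eta_i\Lambda_i\lesssim\eta(s_0)\Lambda(s_0)=o\big(\sqrt{\eta(s_0)}\big).\tag{15}$$
∎

### C.3 Proof of Theorem 3

The error term in Lemma 12 grows with $\int V$. To keep it small relative to $\Psi$, we enlarge the area from time to time.

We construct times $s_0<s_1<\cdots$ and lengths $T_j\le|s_j|/2$. Put
$$S_j=\mathcal A(s_j,s_j+T_j),\qquad\lambda_j=V(s_j)T_j,\qquad\delta_j=\eta(s_j)^{1/10}.$$
We maintain $\lambda_j\ge\eta(s_j)^{1/4}$, which ensures $S_j>0$ by (8). Let $\Psi_j$ be the function of Lemma 12 for the area $S_j$, so that $\Psi_j(s_j)\ge\lambda_j$.

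To start, take a sufficiently late $s_0$ from Lemma 11, and $T_0=|s_0|/2$. Given $s_j$ and $T_j$, write $\lambda=\lambda_j$ and $\delta=\delta_j$. Call $s\in[s_j,0)$ *calm* if
$$V\Big(s+\frac{\lambda}{\delta^3V(s)}\Big)\le(1+\delta)V(s).$$
In particular, the argument on the left must be negative.

If there is a calm time, then there is a first one $s^*$, because $V$ is a right-continuous step function. In that case put $V_*=V(s^*)$ and $\bar s=s^*+2\lambda/(\delta V_*)$. If there is none, put $\bar s=0$.

**Step 1: $\Psi_j$ hardly decreases before $\bar s$.** By (13), the non-calm times with $V(s)\in[u,(1+\delta)u)$ have measure at most $\lambda/(\delta^3u)$. By (7), only $O(\Lambda(s)/\delta)$ such ranges of values occur up to time $s$. Also, $\int_{s^*}^{\bar s}V\le4\lambda/\delta$ if $s^*$ exists. Hence
$$\int_{s_j}^sV\lesssim\lambda\,\delta^{-4}\Lambda(s)\qquad\text{for } s_j\le s<\bar s.\tag{16}$$
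Splitting dyadically and using (15), we get
$$\int_{s_j}^s\eta V\lesssim\lambda\delta^{-4}\sqrt{\eta(s_j)}=\lambda\delta.$$
We also have $\sqrt{\eta(s_j)}\le\lambda\delta$. So Lemma 12 and the continuity of $\Psi_j$ give
$$\Psi_j\ge(1-C\delta)\lambda\ge\lambda/2\qquad\text{on }[s_j,\bar s).\tag{17}$$

**Step 2: a calm time exists.** Suppose not, so that (16) and (17) hold up to time $0$. Take a very late $t$ from Lemma 11, and cut $[t,t/2]$ into $N=\lceil\Lambda(t)^2\rceil$ equal pieces. By (8), each piece has area at least a constant times
$$\Lambda(t)^{-10}\,|t|/\varepsilon(t)^2.$$
Since $q>1/2$, this exceeds $S_j$ once $t$ is late enough. By (17), the integral of $V$ over each piece is then at least $\lambda/2$. The total is at least $N\lambda/2$, which contradicts (16).

**Step 3: enlarging the area.** Define
$$s_{j+1}=s^*+\frac\lambda{V_*},\qquad T_{j+1}=\frac\lambda{\delta\,V(s_{j+1})}.$$
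Then $\lambda_{j+1}=\lambda/\delta$. Since $s^*+\lambda/(\delta^3V_*)<0$, we also have
$$T_{j+1}\le2\delta^2|s_{j+1}|.\tag{18}$$
So the requirements on $\lambda_{j+1}$ and $T_{j+1}$ hold.

Put $T=(1-C\delta)\lambda/((1+\delta)V_*)$, with $C$ as in (17). For $u\in[s^*,\bar s)$, we have $V\le(1+\delta)V_*$ on $[u,u+T]$. So (17) gives $\mathcal A(u,u+T)\le S_j$.

Write $s'=s_{j+1}$ and $T'=T_{j+1}$. Integrate the last inequality over $u\in[s'-T,\,s'+T']\subset[s^*,\bar s)$, with weight
$$(u+T-s')(s'+T'-u).$$
The weight has total integral $(T+T')^3/6$. An atom $t_k\in[s',s'+T']$ contributes for $u\in[t_k-T,t_k]$. There the weight is at least $(t_k-s')(s'+T'-t_k)$, and the kernel $(t_k-u)(u+T-t_k)$ has integral $T^3/6$. It follows that
$$S_{j+1}\le S_j(1+T'/T)^3.$$
Since $T'/T\le(1+C\delta)/\delta$, we obtain
$$\frac{S_{j+1}}{\lambda_{j+1}^3}\le(1+C\delta_j)\frac{S_j}{\lambda_j^3}.$$

By (7), $2^j\lambda_0\le\lambda_j\lesssim\varepsilon(s_j)^{-2}$. So $s_j\to0$ and $\sum_j\delta_j<\infty$. Hence there is a finite $M$ with
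$$S_j\le M\lambda_j^3\qquad\text{for all } j.\tag{19}$$

**Step 4: the speed is large at all late times.** Let $Q(s)=V(s)\varepsilon(s)^2$. By (8), $S_j\gtrsim\lambda_j^3/Q(s_j)$. So (19) gives $Q(s_j)\ge\gamma$ for all $j$, provided $\gamma>0$ is small enough.

We claim that for small $\gamma$ and sufficiently late $s$, the bound $Q(s)\ge\gamma$ implies $Q(s/2)\ge\gamma$. Suppose instead that $Q(s/2)<\gamma\le Q(s)$. Then
$$V(s/2)<4^qV(s),\qquad Q(s)\le4^qQ(s/2)<4^q\gamma .$$
Let $s\in[s_j,s_{j+1}]$, and put $T=4^{-q}\lambda_j/(2V(s))$. By (7), (18) and $q>1/2$,
$$\lambda_j\lesssim\delta_{j-1}^2\frac{|s_j|}{\varepsilon(s_j)^2}\le\delta_{j-1}^2\frac{|s|}{\varepsilon(s)^2}.$$
So $T\lesssim\delta_{j-1}^2|s|/\gamma$, which gives $T\le|s|/2$ for large $j$. Consequently,
$$\int_s^{s+T}V<\lambda_j/2\le\Psi_j(s),$$
and so $\mathcal A(s,s+T)\le S_j\le M\lambda_j^3$. On the other hand, (8) gives
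$$\mathcal A(s,s+T)\gtrsim\lambda_j^3/Q(s)\gtrsim\lambda_j^3/\gamma.$$
These bounds are incompatible for small $\gamma$, which proves the claim.

Apply the claim repeatedly, starting from one sufficiently late $s_j$, and use the monotonicity of $V$ between the resulting times. For all large $k$, we get
$$V(t_k)\ge4^{-q}\gamma\,\varepsilon(t_k)^{-2}.\tag{20}$$

Flights of infinite range continue to every later step. So (6), (20) and (5) give
$$\mathcal E_{k+1}\gtrsim\big(V(t_k)\Delta_k\big)^2\gtrsim\gamma^2\varepsilon(t_k)^2\asymp\gamma^2k^{-p}.$$
∎

### C.4 Proof of Corollary 5

Let $k=\lceil n/2\rceil$. By (20), there is a flight of infinite range at step $k$ with speed $U=\Omega(n^p)$. Condition (F1) gives $\langle e,x_k\rangle\ge0$, so
$$\|x_n\|\ge U(t_n-t_k)=\Omega(n^{p-r-1})=\Omega(n^{(1-r)/3}).$$
This proves the first claim.

For the second, choose test functions $f_j$, unit starting points $x_0^{(j)}$ and steps $n_j$ such that $\|x^{(j)}_{n_j}\|\ge4^j$. On the orthogonal sum of their spaces, define
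$$f(x)=\sum_{j\ge1}4^{-j}f_j\big(2^jx^{(j)}\big).$$
This function is convex, $L$-smooth and minimized at $0$. Start the method at the point with blocks $2^{-j}x_0^{(j)}$. The blocks evolve independently, and block $j$ follows the run on $f_j$ scaled by $2^{-j}$. Hence $\|x_{n_j}\|\ge2^j$ for every $j$. ∎
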